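# ON THE CONVERGENCE DIRECTION OF STOCHASTIC GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent typically approaches a nondegenerate minimum along a line, and experiments have suggested that stochastic gradient descent (SGD) does the same. We study this question for SGD with a constant learning rate on analytic least-squares losses that fit the data exactly. For learning rates in the classical range, we prove that SGD converges locally and that the convergence is either linear or has a limiting direction and an exact power rate. No assumption is made on the Hessian rank or on the set of minimizers. For larger learning rates, we find two thresholds at an isolated minimum that is flat of order $l$. Under nondegenerate sampling noise, the direction is lost when the linearized dynamics becomes unstable in mean square. Convergence persists until the moment of order $2(l-2)/(l-1)$ becomes unstable, and this exponent is sharp. At a quartic minimum it equals $4/3$. Hence neither the Lyapunov exponent nor mean-square stability gives the stability threshold of SGD at degenerate minima.

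## 1 INTRODUCTION

Chen et al. (2026) proved that, from almost every starting point in the basin of a nondegenerate minimum, gradient descent (GD) converges along a fixed direction or alternates along a line. The learning rate decides which. They reported similar alignment in SGD experiments, and asked what happens for other optimizers and without strong convexity. We treat the two questions together, because for SGD a convergence direction typically exists only when strong convexity fails.

Let $R_1,\dots,R_m$ be real analytic, vector-valued maps on $\mathbb R^n$, one for each mini-batch, and put
$$f_\xi=\tfrac12|R_\xi|^2,\qquad f=\frac1m\sum_{\xi=1}^m f_\xi .$$
With $\xi_0,\xi_1,\dots$ independent and uniform, SGD is the iteration
$$x_{k+1}=F_{\xi_k}(x_k),\qquad F_\xi(x)=x-\eta\nabla f_\xi(x). \tag{1}$$
We write $F(x)=x-\eta\nabla f(x)$ for the GD map, and study (1) near the zeros of $f$.

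A planar example shows what can happen. Take
$$R_1=(1+z)y+2z^2,\qquad R_2=2(1+z)y-z^2,$$
so that $f=\frac54\big((1+z)^2y^2+z^4\big)$. GD converges locally to the origin for $\eta<4/5$. Linearized SGD multiplies $y$ by $1-\eta$ or $1-4\eta$, so it contracts $y$ almost surely for $\eta<5/4$. Let $\eta^*\approx0.627$ be the positive solution of $|1-\eta|^{4/3}+|1-4\eta|^{4/3}=2$. For almost every start near the origin, our results give the following.

| Learning rate | Behavior of SGD |
|---|---|
| $0<\eta<10/17$ | converges with high probability, along the $z$-axis |
| $10/17<\eta<\eta^*$ | converges with high probability, with no limiting direction |
| $\eta^*<\eta<5/4$ | almost surely does not converge to the origin |

The paper makes two contributions.

- **Convergence direction of SGD.** If $\eta<2/L$, where $L$ is the largest mini-batch sharpness, SGD converges locally at every zero of $f$, however singular. Unless the convergence is linear, it has a direction.
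- **Two thresholds for large learning rates.** At minima that are flat of order $l$, we locate the loss of direction and the loss of convergence. We also compute the exact exponent of the loss spikes that cause both.

## 2 RELATED WORKS

Thom's gradient conjecture states that a convergent trajectory of an analytic gradient flow has a limiting direction. It was proved by Kurdyka et al. (2000) and extended to definable potentials by Do et al. (2026). Choi & Hung (2024) treated perturbed flows and obtained exact power rates. Our deterministic Lemma 3 follows the control-function method of Kurdyka et al. and its use by Choi and Hung. For GD at nondegenerate minima, see Chen et al. (2026) and Bégout et al. (2026). Wu et al. (2021) studied a directional bias of SGD in linear regression.

Convergence proofs for SGD based on the Łojasiewicz inequality use decaying learning rates or a prescribed decay of the noise (Tadić, 2015; Benaïm, 2016; Dereich & Kassing, 2024). Analyses with a constant learning rate use convexity, strong growth, or conditions of Polyak–Łojasiewicz type (Vaswani et al., 2019; Liu et al., 2023). These conditions can all fail at degenerate minima, such as those of overparameterized matrix sensing (Davis et al., 2024). In the example above, the noise has size $z^2$ and the gradient only $|z|^3$. Zhang et al. (2026) study flat minima under persistent noise, where the iterates do not converge.

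Two criteria are commonly used for the stability of SGD. The first is mean-square stability of the linearization (Wu et al., 2018; Mulayoff & Michaeli, 2024). The second is the sign of the Lyapunov exponent, which Chemnitz & Engel (2025) justified for the nonlinear dynamics at regular minima. Random linear recursions have power-law tails (Kesten, 1973), and Gürbüzbalaban et al. (2021) applied this to the stationary law of SGD. We show that the same tail index decides convergence at degenerate minima. It acts through the cubic term that Damian et al. (2023) identified in GD at the Edge of Stability (EoS).

## 3 MAIN RESULTS

For a zero $x^*$ of $f$, let
$$H_\xi=\nabla^2f_\xi(x^*),\quad H=\nabla^2f(x^*),\quad L=\max_\xi\|H_\xi\|,\quad Z=\ker H,\quad Y=Z^\perp .$$
Each $H_\xi$ is positive semidefinite and vanishes on $Z$. Let $\mathcal Z_\eta$ be the set of zeros at which $\eta L<2$. We call convergence *linear* if $|x_k-x^*|=O(e^{-ck})$ for some $c>0$. Constants $c,C>0$ may change from line to line.

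**Theorem 1:** Let $x_0\in\mathbb R^n$. Almost surely, if $\{x_k\}$ has an accumulation point $x^*\in\mathcal Z_\eta$, then $x_k\to x^*$ and exactly one of the following holds.

- (i) The convergence is linear.
- (ii) There are a unit vector $v\in Z$, a rational $l\ge4$ and $\alpha>0$ such that
$$\frac{x_k-x^*}{|x_k-x^*|}\to v,\qquad |x_k-x^*|\sim\big(\eta\alpha\, l(l-2)\,k\big)^{-1/(l-2)}. \tag{2}$$

The probability of such an accumulation point tends to $1$ as $x_0$ approaches a point of $\mathcal Z_\eta$. In case (i), if the $H_\xi$ have no common eigenvector in $Y$, there is no limiting direction, even up to sign.

For larger learning rates, let $A_\xi=(I-\eta H_\xi)|_Y$ and $\Pi_k=A_{\xi_{k-1}}\cdots A_{\xi_0}$. Define
$$\Lambda(p)=\lim_{k\to\infty}\frac1k\log\mathbb E\|\Pi_k\|^p,\qquad \kappa=\sup\{p>0:\Lambda(p)<0\}.$$
When $\kappa>0$, convexity gives $\Lambda<0$ on $(0,\kappa)$ and $\Lambda>0$ on $(\kappa,\infty)$. Mean-square stability means $\kappa>2$, and any $\kappa>0$ gives a negative Lyapunov exponent.

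Translate $x^*$ to $0$ and write $x=(y,z)\in Y\times Z$. Near $0$, the function $f(\cdot,z)$ has a unique minimizer $h(z)$, which is analytic with $Dh(0)=0$. Put $\phi(z)=f(h(z),z)$. We say that the zero has *order* $l$ if $Y,Z\ne\{0\}$ and $c|z|^l\le\phi(z)\le C|z|^l$. In that case $l=2q$ with an integer $q\ge2$, and
$$R_\xi(h(z),z)=Q_\xi(z)+O(|z|^{q+1})$$
with $Q_\xi$ homogeneous of degree $q$. When $H$ is singular and nonzero, this covers all isolated zeros with $\dim Z=1$ and all zeros with $f\ge c|x|^4$.

Let $J_\xi=\partial_yR_\xi(0)$. We use the following conditions.

- **(A1)** The $H_\xi$ have no common invariant subspace in $Y$ other than $\{0\}$ and $Y$. For each $z\ne0$, some $J_\xi^\top Q_\xi(z)$ is nonzero.
- **(A2)** No $\det DF_\xi$ vanishes identically. Hence preimages of null sets under $F_\xi$ are null.
- **(A3)** Some $\omega\in Z$ satisfies $D^3f_\xi(0)[\omega,w,w]\ge w^\top H_\xi w$ for all $\xi$ and all $w\in Y$.

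For scalar residuals, (A1) holds whenever the vectors $J_\xi$ are nonzero and cannot be split into two mutually orthogonal groups. Condition (A3) says that some flat direction sharpens every mini-batch. The example in Section 1 satisfies all three conditions with $l=4$.

**Theorem 2:** Let $0$ be a zero of order $l$ satisfying (A1) and (A2), and put
$$\kappa_l=\frac{2(l-2)}{l-1}.$$
If $\kappa>\kappa_l$, then $\mathbb P(x_k\to0)\to1$ as $x_0\to0$. For almost every $x_0\in\mathbb R^n$, the following hold almost surely.

- (a) If $\kappa>2$ and $x_k\to0$, then (2) holds.
- (b) If $\kappa_l<\kappa<2$ and $x_k\to0$, then $x_k/|x_k|$ has no limit, even up to sign.
- (c) If $0<\kappa<\kappa_l$ and (A3) holds, then $x_k\not\to0$.
- (d) If $\kappa>\kappa_l$ and $x_k\to0$, then
$$\liminf_{k\to\infty}\frac{\log f(x_k)}{\log k}=-\frac l{l-2},\qquad \limsup_{k\to\infty}\frac{\log f(x_k)}{\log k}=-\frac l{l-2}+\frac2\kappa. \tag{3}$$

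We now derive Theorem 1 from three lemmas. Their proofs and that of Theorem 2 are in the appendices.

### 3.1 PROOF WITH $0<\eta<2/L$

The noise has size $\sqrt f$ and can be much larger than $|\nabla f|$. We therefore compare SGD with GD over windows of about $f^{-1/2}$ steps. Over a whole window the accumulated error is still only about $\sqrt f$. Spread over the window, it becomes an error of about $f$ per step, which is small compared with $|\nabla f|$.

Fix $x^\circ\in\mathcal Z_\eta$. By the Łojasiewicz inequality, every sufficiently small $\varepsilon\in(0,1/20)$ satisfies
$$|\nabla f|\ge f^{1-5\varepsilon}\quad\text{near }x^\circ. \tag{4}$$

**Lemma 1:** There are a ball $U$ centered at $x^\circ$ and $M\ge1$ with the following property. Let $s>0$ be small, $T=\lceil s^{-1/2+2\varepsilon}\rceil$ and $x_0\in U$. Each statement below holds with probability at least $1-s^6$.

- (i) If $f(x_0)\le2Ms$, then $|x_i-F^i(x_0)|\le s^{1/2-\varepsilon}$ for all $i\le2T$.
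- (ii) If $x_0$ is within $s^{1/2-\varepsilon}$ of a point where $f\le s$, then $f(x_i)\le Ms$ for some $i<T$.

A *descent chain* is a sequence $\{\bar x_k\}$ that converges to a zero $\bar x_\infty$ and whose time axis is divided into consecutive *moves* $k\to k'\le\infty$. At the start of each move we require
$$f(\bar x_k)>0,\qquad|\bar x_k-\bar x_\infty|\le f(\bar x_k)^{4\varepsilon}. \tag{5}$$
Each move must be of one of two types.

- A *regular step* has $k'=k+1$ and $|\bar x_{k+1}-F(\bar x_k)|\le f(\bar x_k)^\varepsilon|\nabla f(\bar x_k)|$.
- A *drop* has $f(\bar x_{k'})\le f(\bar x_k)/2$ and $|\bar x_{k'}-\bar x_k|\le f(\bar x_k)^{1/4+\varepsilon/2}$.

**Lemma 2:** There is a ball $U'$ centered at $x^\circ$ such that, if $x_0\in U'$ and $f(x_0)>0$, the following holds with probability at least $1-Cf(x_0)^5\ge1/2$. There is a descent chain with $\bar x_0=x_0$ and $\lim x_k=\bar x_\infty$. At its regular steps, $|x_k-\bar x_k|\le Cf(\bar x_k)^{1/2-\varepsilon}$. Moreover, $f(x_k)\le Ck^{-1/2}$ for all $k\ge1$.

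**Lemma 3:** Let $x^*$ be a zero with $\eta\|H\|<2$. Consider a descent chain with limit $x^*$ that starts close enough to $x^*$ and satisfies $f(\bar x_0)\le|\bar x_0-x^*|^{4-\varepsilon}$. Then it eventually consists of regular steps. It satisfies (2) with a rational $l>4-2\varepsilon$, and $f(\bar x_k)/|\bar x_k-x^*|^l\to\alpha$.

*Proof of Theorem 1.* Countably many balls $U'$ cover $\mathcal Z_\eta$, so it suffices to consider accumulation points in one of them. An iterate with zero loss never moves again, so we may assume $f(x_k)>0$ for all $k$.

By Lemma 2 and Lévy's zero–one law, almost every trajectory that visits $U'$ infinitely often converges and has $f(x_k)=O(k^{-1/2})$. Lemma 2 and (5) also give the claim about probabilities.

Now apply Lemma 2 from every starting time $K$. The probability that $x_K\in U'$ and $f(x_K)\le K^{-1/3}$, while its conclusion fails, is at most $CK^{-5/3}$. By the Borel–Cantelli lemma, a descent chain starts from $x_K$ for all large $K$. We may therefore choose $K$ after seeing the whole trajectory.

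Translate the limit to $0$ and put $r_k=|x_k|$. Suppose first that $f(x_K)\le r_K^{4-\varepsilon}$ for infinitely many $K$. Lemma 3 applies to the chain started at a large such $K$. Eventually $|x_k-\bar x_k|\le C|\bar x_k|^{l(1/2-\varepsilon)}=o(|\bar x_k|)$, so (2) holds. The rate determines $l$, and $\varepsilon$ can be taken arbitrarily small, so $l\ge4$.

Otherwise, for all large $k$,
$$r_k^{4-\varepsilon}<f(x_k)\le C(|y_k|^2+r_k^4).$$
Then $r_k^2=o(|y_k|)$, and hence $y_{k+1}=A_{\xi_k}y_k+o(|y_k|)$. Since $\eta L<2$, we have $|A_\xi y|\le|y|$, with equality only if $H_\xi y=0$. Consequently
$$\|A_\xi\|\le1,\qquad\|A_m\cdots A_1\|<1. \tag{6}$$
The word $1,\dots,m$ has positive frequency in $\{\xi_k\}$. Thus $y_k$, and with it $r_k$, decays geometrically.

Finally, suppose the direction tends to $v$ up to sign. Every index occurs infinitely often, so each $(I-\eta H_\xi)v$ is parallel to $v$. Thus $v$ is a common eigenvector, and it lies in $Y$ or in $Z$. If $v\in Z$, then $r_{k+1}/r_k\to1$ and the convergence is not linear. $\square$

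### 3.2 LOSS SPIKES AND DISCUSSION OF EOS

The exponents in Theorem 2 have a simple informal explanation. SGD spends about $K=r^{2-l}$ steps at distance $r$ from the minimum. Its distance $|w|$ from the valley $y=h(z)$ is typically $r^{l/2}$ and has tail index $\kappa$. The largest spike in this period therefore has
$$|w|^2\approx r^lK^{2/\kappa}.$$
This spike destroys the direction when $|w|\gg r$, that is, when $\kappa<2$.

A spike also moves the iterate along the valley by about $|w|^2$, toward lower sharpness. This displacement exceeds the distance to the minimum when $|w|^2\gg r$, that is, when $\kappa<\kappa_l$. So the cubic term that stabilizes GD at the EoS can expel SGD from a minimum whose Lyapunov exponent is negative.

Formally, $\kappa_2=0$ is the Lyapunov criterion, and $\kappa_l\to2$ as $l\to\infty$. The two usual stability criteria are thus the endpoints of one family, indexed by the flatness of the minimum.

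## 4 CONCLUSION

With a small constant learning rate, sublinearly convergent SGD has a limiting direction at every analytic interpolating minimum. At minima of order $l$, larger learning rates destroy the direction first and can then destroy convergence. Several cases are not settled here.

- Theorem 2 does not decide the direction at $\kappa=2$ or convergence at $\kappa=\kappa_l$.
- Part (c) uses the sign condition (A3). We expect the same threshold for generic cubic terms, but have not proved it.
- For large learning rates, non-isolated minima and minima with several orders of flatness remain open.
- Momentum, Adam and the cross-entropy loss, which appear in the experiments of Chen et al. (2026), are outside our setting.

## APPENDIX A: A MOMENT BOUND FOR THE SHARP DIRECTIONS

We write $\|\cdot\|_p$ for the $L^p$ norm of a random vector.

**Lemma 4:** Let $p\ge1$ and $\Lambda(p)<0$. There are $\delta>0$, $\lambda<1$ and $C$ with the following property. Let $w_k\in Y$ and $\sigma_k\ge0$ be adapted, and let $\tau$ be a stopping time. If $|w_{k+1}-A_{\xi_k}w_k|\le\delta|w_k|+\sigma_k$ for $k<\tau$, then
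$$\|w_k1_{k<\tau}\|_p\le C\lambda^k|w_0|+C\sum_{i<k}\lambda^{k-i}\|\sigma_i1_{i<\tau}\|_p .$$

*Proof.* Choose $\mu\in(e^{\Lambda(p)/p},1)$ and use the standard adapted norm $|w|_*^p=\sum_{k\ge0}\mu^{-kp}\,\mathbb E|\Pi_kw|^p$. It satisfies $\mathbb E|A_\xi w|_*^p\le\mu^p|w|_*^p$. By Minkowski's inequality, $n_k=\big\||w_k|_*1_{k<\tau}\big\|_p$ obeys
$$n_{k+1}\le(\mu+C\delta)n_k+C\|\sigma_k1_{k<\tau}\|_p .$$
Take $\delta$ small and iterate. $\square$

## APPENDIX B: PROOF OF LEMMA 1

Let $G(x)=\mathbb E_\xi DR_\xi(x)^\top DR_\xi(x)$. Take $U$ so small that, on the ball of twice its radius,
$$\eta\|DR_\xi\|^2\le2-c,\qquad\eta\|\nabla^2f\|\le2-c,\qquad\nabla^2f=G+O(\sqrt f). \tag{7}$$

*Part (ii).* Let $\bar x$ be the given point with $f(\bar x)\le s$. We have $DR_\xi(x)(x-\bar x)=R_\xi(x)-R_\xi(\bar x)+O(|x-\bar x|^2)$. Expanding the square and using (7) and Young's inequality gives
$$|F_\xi(x)-\bar x|^2\le|x-\bar x|^2-cf_\xi(x)+C(s+|x-\bar x|^4).$$
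Initially $|x_0-\bar x|^2\le Ts$. By induction, $|x_i-\bar x|^2\le CTs\le\sqrt s$ for $i\le T$. Summing gives $\sum_{i<T}f_{\xi_i}(x_i)\le C_0Ts$.

At each step, an index maximizing $f_\xi(x_i)$ is drawn with conditional probability at least $1/m$. With probability at least $1-e^{-cT}$, this happens at least $T/(2m)$ times. At one of those times $f(x_i)\le2mC_0s$. Take $M=\max(1,2mC_0)$.

*Part (i).* Put $u_i=F^i(x_0)$ and $d_i=x_i-u_i$. By the descent lemma, $f(u_i)\le2Ms$, and the first $2T$ GD steps have total length $O(\sqrt{Ts})$. By (7), the deterministic symmetric matrices $B_i=I-\eta\nabla^2f(u_i)$ satisfy
$$|B_iv|^2\le(1+C\sqrt s)|v|^2-c\,v^\top G(u_i)v. \tag{8}$$

Let $\tau$ be the first time that $|d_i|>s^{1/2-\varepsilon}$. For $i<\tau$ we have $\sqrt{f(x_i)}\le Cs^{1/2-\varepsilon}$, and Taylor's formula gives
$$d_{i+1}=B_id_i+\nu_i+O(s^{1/2-\varepsilon}|d_i|).$$
Here $\nu_i$ is $-\eta DR_{\xi_i}(u_i)^\top R_{\xi_i}(x_i)$ minus its conditional mean. In particular,
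$$\langle v,\nu_i\rangle^2\le Cf(x_i)\,v^\top G(u_i)v .$$

Fix $p>7/\varepsilon$ and set
$$\mathcal D=\max_{t\le2T}\|d_t1_{t\le\tau}\|_p,\qquad\mathcal R=\max_{i\le2T}\big\|\sqrt{f(x_i)}\,1_{i<\tau}\big\|_p .$$
For a unit vector $v$ and $t\le2T$, put $v_i=B_{i+1}\cdots B_{t-1}v$. Since $T\sqrt s\to0$, inequality (8) gives $|v_i|\le2$. Telescoping (8) gives $\sum_{i<t}v_i^\top G(u_i)v_i\le C$. The inequalities of Burkholder and Minkowski then yield
$$\Big\|\sum_{i<t}\langle v_i,\nu_i\rangle1_{i<\tau}\Big\|_p\le C\mathcal R .$$
By variation of constants,
$$\mathcal D\le C\mathcal R+Cs^\varepsilon\mathcal D. \tag{9}$$

To bound $\mathcal R$, use the splitting at $x^\circ$ and put $w=y-h(z)$. Then $f\asymp|w|^2+\phi(z)$. Let $o(1)$ denote quantities that vanish as $U$ shrinks. Expanding $\partial_yf_\xi$ around $(h(z),z)$ and using $Dh(0)=0$, we get
$$|w_{i+1}-A_{\xi_i}w_i|\le o(1)|w_i|+C\sqrt{\phi(z_i)} .$$
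The maps $z\mapsto R_\xi(h(z),z)$ have zero derivative at $0$, so $\sqrt\phi$ is $o(1)$-Lipschitz. Since $\phi(z)\le f(y,z)$, comparison with $u_i$ gives
$$\sqrt{\phi(z_i)}\le\sqrt{2Ms}+o(1)|d_i| .$$
By (6), $\Lambda(p)<0$, so Lemma 4 gives $\mathcal R\le C\sqrt s+o(1)\mathcal D$.

The constants in (9) do not grow as $U$ shrinks. Hence $\mathcal D\le C\sqrt s$ for small $U$ and $s$. By Markov's inequality, $\mathbb P(\tau\le2T)\le CTs^{\varepsilon p}\le s^6$. $\square$

## APPENDIX C: PROOF OF LEMMA 2

*Construction.* We divide time into windows, each with a *level* $s$, starting from $s=f(x_0)$. At the first time $k$ of a window we maintain
$$f(\bar x_k)\le s,\qquad f(x_k)\le2Ms,\qquad|x_k-\bar x_k|\le2s^{1/2-\varepsilon}. \tag{10}$$
With $T$ as in Lemma 1, define within the window
$$\bar x_{k+i}=F^i\big(\bar x_k+\min(i/T,1)(x_k-\bar x_k)\big),\qquad i\le2T .$$

On the segment $[\bar x_k,x_k]$ and its first $2T$ images under $F$, we have $\sqrt f\le Cs^{1/2-\varepsilon}$. By (7), $\|DF\|\le1+Cs^{1/2-\varepsilon}$ there. Hence $F^i$ is $2$-Lipschitz on the segment, and throughout the window
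$$|\bar x_{j+1}-F(\bar x_j)|\le4s^{1-3\varepsilon},\qquad f(\bar x_{j+1})\le f(\bar x_j)-c|\nabla f(\bar x_j)|^2+Cs^{2-6\varepsilon}. \tag{11}$$
If $f(\bar x_j)\ge s/5$, then (4) shows that the step satisfies the inequality defining a regular step and decreases $f$ by at least $c|\nabla f|^2$. If $f(\bar x_j)<s/5$, then $f(\bar x_{j+1})\le s/4$. So $f(\bar x_j)$ never crosses a value in $[s/4,s]$ upward.

By Lemma 1(i), $|x_{k+i}-\bar x_{k+i}|$ is at most $5s^{1/2-\varepsilon}$ for $i\le2T$, and at most $s^{1/2-\varepsilon}$ for $T\le i\le2T$. By Lemma 1(ii) at time $k+T$, there is a first $i\in[T,2T]$ with $f(x_{k+i})\le Ms$. End the window at this stopping time, and halve the level if $f(\bar x_{k+i})\le s/2$. This restores (10). The conditional probability that the window fails is at most $2s^6$.

*Time and length.* Summing (11) and applying the Cauchy–Schwarz inequality, the path of $\bar x$ in any one window has length at most $C\sqrt{Ts}\le Cs^{1/4+\varepsilon}$.

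All windows of level $s$ except the last have $f\ge s/5$ throughout. In them $\sum|\nabla f|^2\le Cs$ and $|\nabla f|\ge cs^{1-5\varepsilon}$. So level $s$ lasts at most $C/s$ steps and contributes length at most $Cs^{5\varepsilon}$.

Now sum over the levels. The iterates stay in $U$ if $U'$ is small, the total failure probability is at most $Cf(x_0)^5$, and both sequences converge to the same zero. The level at time $k$ is at most $C/k$, so $f(x_k)\le Cs^{1-2\varepsilon}\le Ck^{-1/2}$.

*Moves.* Call a window *fresh* if it starts with $f(\bar x)>s/2$. The first window is fresh. If a fresh window is followed by another fresh window, it ends with $f>s/4$, so all its steps are regular.

Otherwise, merge it with the non-fresh windows that follow it into one move. The level halves after each of these windows. The move thus has length at most $Cs^{1/4+\varepsilon}$ and takes $f$ from above $s/2$ to at most $s/4$. It is a drop.

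Every move starts with $f(\bar x)\ge s/5$, and the remaining length is at most $Cs^{5\varepsilon}$. This gives (5). $\square$

## APPENDIX D: PROOF OF LEMMA 3

Let $x^*=0$ and $r=|x|$. Split $g=\nabla f$ into its radial derivative $g_r$ and its tangential part $g'$. We use the following facts near $0$ (Kurdyka et al., 2000, Lemma 4.3 and Propositions 4.2 and 5.3).

- **(K1)** $r|g|\ge cf$.
- **(K2)** There is a finite set $\mathcal L\subset\mathbb Q_{>0}$ such that, for each $\sigma>0$, there are $\delta,C>0$ with the following property. If $f\ne0$ and $|g_r|\ge\sigma|g'|$, then some $l\in\mathcal L$ satisfies $|rg_r/f-l|\le r^\delta$ and $C^{-1}\le f/r^l\le C$.
- **(K3)** For rational $l>0$ and real $\alpha$, there are $c,\delta>0$ and $\rho\in[1/2,1)$ such that $r^{1-l}|g'|\ge c|f/r^l-\alpha|^\rho$ whenever $r^\delta\le|f/r^l-\alpha|\le c$.

Write $\Delta$ for the change over a move, and put $\chi=\log f/\log r$ and $\mu=|g|^2/f$. By (5), $\chi\le\bar l:=1/(4\varepsilon)$. Since $f$ decreases, (5) also keeps the starting points of all moves near $0$. Fix $l_0\in(4-2\varepsilon,4-\varepsilon)\setminus\mathcal L$.

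*One move.* Suppose $\chi\ge l_0$, so that $f\le r^3$. Then $|g|\le C\sqrt f\le Cr^{3/2}$. Also $|y|^2\le C(f+r^3)\le Cr^3$, so the $Y$-component of $g$ has norm at most $|g'|+Cr^{1/2}|g|$. Using $\eta\|H\|<2$, Taylor's formula gives, for a regular step,
$$\Delta f\le-\eta g_r^2-c|g'|^2+Cr^\varepsilon|g|^2,\qquad\Delta\log r=-\frac{\eta g_r}r+O\Big(\frac{r^\varepsilon|g|}r\Big). \tag{12}$$
In particular $\Delta\log f\le-c\mu$. By (K1), $|g|/r\le C\mu$.

Call a regular step *radial* if $|g_r|\ge\sigma|g'|$. If $\sigma$ is fixed small enough, every other regular step satisfies
$$|\Delta\log r|\le|\Delta\log f|/(2\bar l). \tag{13}$$
A drop has length at most $r^{l_0(1/4+\varepsilon/2)}=o(r)$. So it ends at a finite time and also satisfies (13).

*The exponent.* A move satisfying (13) increases $\chi$. At a radial step, (K2) gives $\mu\le Cf/r^2\le Cr$. So $\chi$ is within $o(1)$ of the same element of $\mathcal L$ before and after that step. Hence, for small $r$, $\chi$ cannot cross a given number outside $\mathcal L$ downward. Therefore $\chi\ge l_0$ persists, and $\chi$ has a limit $l$.

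There are infinitely many radial steps, since otherwise (13) would contradict $\chi\le\bar l$. So $l\in\mathcal L$, and (K2) holds with this $l$ at all late radial steps.

*The control function.* Let $\Gamma_0=\log(f/r^l)$. By (12), (13), (K2) and (5), for every sufficiently small $\beta>0$, late regular steps satisfy
$$\Delta\Gamma_0\le-c|g'|^2/f+Cf^\beta\mu,\qquad\Delta(f^\beta)\le-cf^\beta\mu .$$
Drops satisfy $\Delta\Gamma_0\le-\frac12\log2$. So $\Gamma_0+C_1f^\beta$ is eventually decreasing if $C_1$ is large. It is bounded at radial steps, so it converges to some $\log\alpha$. In particular, there are finitely many drops.

Put $\Gamma=\Gamma_0+C_1f^\beta-\log\alpha$ and $\nu^2=|g'|^2+f^\beta|g|^2$. Eventually
$$-\Delta\Gamma\ge c\nu^2/f,\qquad|\Delta(x/r)|\le C\nu/r .$$
Decrease $\beta$ so that $f^\beta\ge r^\delta$, with $\delta$ from (K3). We claim that $r\nu/f\ge c\Gamma^\rho$.

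- If $|f/r^l-\alpha|\le f^\beta$, then $\Gamma\le Cf^\beta$, while (K1) gives $r\nu/f\ge cf^{\beta/2}$.
- Otherwise $\Gamma\le C|f/r^l-\alpha|$, and (K3) applies.

It follows that
$$|\Delta(x/r)|\le C\Gamma^{-\rho}(-\Delta\Gamma)\le-C\Delta(\Gamma^{1-\rho}).$$
The right side is summable, so the direction converges. Its limit lies in $Z$ because $|y|\le Cr^{3/2}$.

*The rate.* Put $V=r^{2-l}$. At radial steps, (12) and (K2) give $\Delta V=\eta\alpha l(l-2)+o(1)$. At the other steps, (12) and (K1) give $|\Delta V|+1\le CV\mu$. The values of $\mu$ at those steps are summable, because there $\mu\le-C\Delta\Gamma$. Thus
$$\Delta V_k=\eta\alpha l(l-2)+o(1)+O(V_k\mu_k'),\qquad\sum_k\mu_k'<\infty .$$
Gronwall's inequality gives $V_k=O(k)$. Kronecker's lemma then gives $V_k/k\to\eta\alpha l(l-2)$. $\square$

## APPENDIX E: LOCAL DYNAMICS AT A ZERO OF ORDER $l$

Let $P=\frac12\mathbb E_\xi|Q_\xi|^2$, a positive definite form of degree $l$ on $Z$. The leading term of the identity $\partial_yf(h(z),z)=0$ gives
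$$\mathbb E_\xi J_\xi^\top Q_\xi(z)=0. \tag{14}$$
Introduce coordinates $(w,\zeta)$ and an amplitude $a$ by
$$x=\big(h(\zeta)+w,\ \zeta-Dh(\zeta)^\top w\big),\qquad a=|w|+|\zeta|^q .$$
In these coordinates,
$$R_\xi=J_\xi w+Q_\xi(\zeta)+O(|x|a),\qquad\partial_wR_\xi=J_\xi+O(|x|),\qquad\partial_\zeta R_\xi=DQ_\xi(\zeta)+O(a).$$
With (14), this gives $f\asymp a^2$. Since a step has length $O(\sqrt f)$, we also have $a_{k+1}\le Ca_k$.

The Euclidean metric becomes $I+O(|x|)$. Its off-diagonal blocks are $O(|w|)$, because $(w,-Dh^\top w)$ is normal to the graph of $h$. Changing coordinates in a step of length $O(a)$ produces an error $O(a^2)$. So (1) becomes
$$w'=A_\xi w-\eta J_\xi^\top Q_\xi(\zeta)+O(|x|a), \tag{15}$$
$$\zeta'=\zeta-\eta DQ_\xi(\zeta)^\top\big(Q_\xi(\zeta)+J_\xi w\big)+O(a^2). \tag{16}$$

**Lemma 5:** Assume (A1) and $\Lambda(p)>0$. There is $N$ such that, for every $x_0$ near $0$, some $j\in\{1,\dots,N\}$ satisfies $\mathbb Ea_j^p\ge2a_0^p$. Moreover, let $\tau_u$ be the first time that $a_k^2>u$. For small $u$,
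$$\mathbb E\sum_{k<\tau_u}a_k^p\le Cu^{p/2}. \tag{17}$$

*Proof.* Fix $(w,\zeta)\ne0$ and consider the affine maps $T_\xi=A_\xi(\cdot)-\eta J_\xi^\top Q_\xi(\zeta)$. Let $V_i$ be the affine hull of the images of $w$ under words of length at most $i$. These spaces increase strictly until they become invariant. So $V_d$ is invariant for $d=\dim Y$.

By (A1), $V_d$ is $Y$ or $\{w\}$. In the second case $H_\xi w+J_\xi^\top Q_\xi(\zeta)=0$ for all $\xi$. Averaging and using (14) gives $w=0$, and then (A1) gives $\zeta=0$. Hence $V_d=Y$.

By compactness of $\{a=1\}$ and homogeneity, any affine map with linear part $\Pi$ sends one of these images to a vector of norm at least $c\|\Pi\|a$. Apply this to the composition of $t$ further random maps. The chain $\tilde w_j$ driven by the $T_\xi$ then satisfies
$$\sum_{i=0}^d\mathbb E|\tilde w_{t+i}|^p\ge c\,a^p\,\mathbb E\|\Pi_t\|^p .$$
Fix $t$ so large that one term is at least $3a^p$. Over $N=t+d$ steps, (15) and (16) give $w_j=\tilde w_j+o(a)$ as $x_0\to0$. This proves the first claim.

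Iterating the first claim defines stopping times $k_0=0<k_1<\cdots$ with gaps at most $N$. While $k_i<\tau_u$, the conditional mean of $a_{k_{i+1}}^p-a_{k_i}^p$ is at least $a_{k_i}^p$. We may assume $a_0^2\le u$. Up to the first $k_i\ge\tau_u$ we then have $a^2\le Cu$. Optional stopping bounds $\mathbb E\sum_{k_i<\tau_u}a_{k_i}^p$ by $Cu^{p/2}$. Since $a_{k+1}\le Ca_k$, this gives (17). $\square$

## APPENDIX F: PROOF OF THEOREM 2 WITH $\kappa>\kappa_l$

Choose $p\in(\kappa_l,\min(\kappa,2))$ and put $\gamma=l-1-2(l-2)/p$. Then $p>1$ and $0<\gamma<1$. Call a state *calm* if $\zeta\ne0$ and $|w|\le|\zeta|$.

*One epoch.* Let $\varphi_t$ be the flow of $-\nabla P$. Fix $t_0>0$ so small that it keeps unit vectors at norm at least $3/4$ up to time $2t_0$. Start from a calm state with $r=|\zeta_0|$ small, and let $K=\lceil t_0r^{2-l}/\eta\rceil$. Let $\tau$ be the first time that $|\zeta|\notin[r/2,2r]$ or $|w|$ exceeds a fixed small constant.

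By (15) and Lemma 4,
$$\mathbb E\Big(\sum_{k<K\wedge\tau}a_k^2\Big)^{p/2}\le\mathbb E\sum_{k<K\wedge\tau}a_k^p\le C(r^p+Kr^{qp})\le Cr^{(1+\gamma)p/2}.$$
By (14) and (16),
$$\zeta_{k+1}=\zeta_k-\eta\nabla P(\zeta_k)+\nu_k+O(a_k^2),$$
where the $\nu_k$ are martingale differences with $|\nu_k|\le Cra_k$ for $k<\tau$. The inequalities of Markov and Burkholder show that, with probability at least $1-Cr^{\gamma/4}$,
$$\sum_{k<K\wedge\tau}a_k^2\le r^{1+\gamma/2},\qquad\max_{j\le K\wedge\tau}\Big|\sum_{k<j}\nu_k\Big|\le r^{3/2}.$$
On this event, Gronwall's inequality for $\zeta_k/r$ gives $\tau>K$ and
$$\zeta_k/r=\varphi_{\eta kr^{l-2}}(\zeta_0/r)+O(r^{\gamma/2}),\qquad k\le K. \tag{18}$$
In particular $r/2\le|\zeta_K|\le(1-c)r$. Lemma 4 also gives $\|w_K1_{K<\tau}\|_p\le Cr^2$. So $x_K$ is calm outside a further event of probability $Cr$.

*All epochs.* The radii decrease geometrically. So all epochs succeed with probability at least $1-Cr^{\gamma/4}$, and then $x_k\to0$.

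Under $\varphi_t$, the direction $\theta=\zeta/|\zeta|$ follows the negative gradient of $P$ on the unit sphere, up to a bounded time change. Let $\theta_j$ be the direction at the start of epoch $j$, and $g_j$ the norm of the spherical gradient there. By (18), for some $\lambda<1$,
$$P(\theta_{j+1})\le P(\theta_j)-cg_j^2+C\lambda^j .$$
During the epoch the direction moves by at most $C(g_j+\lambda^j)$.

For large $C_1$, the sequence $\Gamma_j=P(\theta_j)+C_1\lambda^j$ decreases by at least $c(g_j+\lambda^{j/2})^2$ at each epoch. It has a limit $\alpha>0$. The Łojasiewicz inequality on the sphere gives $(\Gamma_j-\alpha)^\rho\le C(g_j+\lambda^{j/2})$ for some $\rho\in[1/2,1)$. Summing the decrements of $(\Gamma_j-\alpha)^{1-\rho}$ shows that $\sum g_j<\infty$.

Along the flow, $\frac d{dt}|\zeta|^{2-l}=l(l-2)P(\theta)$. Summing over epochs with (18), we obtain
$$\zeta_k/|\zeta_k|\to v,\qquad|\zeta_k|\sim\big(\eta\alpha l(l-2)k\big)^{-1/(l-2)},\qquad\alpha=P(v). \tag{19}$$

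*States that are not calm.* At such a state near $0$, (15) reads $w'=A_\xi w+o(|w|)$, and $|x|\le C|w|$. By Lemma 4, $\mathbb E|x_k|^p$ decays geometrically for the process killed when it becomes calm or leaves the neighborhood. So, with high probability, a trajectory started near $0$ either converges linearly or reaches a calm state near $0$. This proves $\mathbb P(x_k\to0)\to1$.

By Lévy's zero–one law, almost every trajectory converging to $0$ either converges linearly, or is calm infinitely often and satisfies (19).

*Linear convergence is exceptional.* Let
$$N_j=\sup_{k\ge j}\|(I-\eta H_{\xi_{k-1}})\cdots(I-\eta H_{\xi_j})\| .$$
Since $\Lambda(1)<0$, $\mathbb EN_j\le C$. So almost surely $N_j\le j^2$ for all large $j$. Fix such a sample sequence and a rational $c>0$.

Let $W_j$ be the closed set of states at time $j$ whose orbits satisfy $|x_k|\le e^{-ck}$ for all $k\ge j$. Suppose two such orbits have difference $d_k$ with $d_j\in Z$. Variation of constants gives
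$$|d_k-d_j|\le C\sum_{i=j}^{k-1}(i+1)^2e^{-ci}|d_i| .$$
For large $j$ this forces $|d_k-d_j|\le|d_j|/2$. Since $d_k\to0$, we get $d_j=0$.

So $W_j$ meets each translate of $Z$ at most once, and it is a null set. By (A2) and Fubini's theorem, linear convergence to $0$ has probability zero for almost every $x_0$.

*Spikes.* It remains to consider trajectories satisfying (19). For these, $a_k\ge ck^{-q/(l-2)}$.

Let $1\le p<\kappa$. Start at a fixed time, and stop when $x_k$ leaves a small neighborhood of $0$ or $|\zeta_k|>C_1k^{-1/(l-2)}$. Countably many choices of starting time and of $C_1$ cover the trajectories under consideration. Lemma 4 gives
$$\|a_k1_{k<\tau}\|_p\le Ck^{-q/(l-2)} .$$
Since $f\asymp a^2$, Fatou's lemma gives the first equality in (3). The Borel–Cantelli lemma gives $a_k\le k^{-q/(l-2)+1/p+\delta}$ eventually, for every $\delta>0$. This is the upper bound in the second equality, and it completes (3) if $\kappa=\infty$.

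For the lower bound, let $p>\kappa$ and $k=2^j$, and define $u$ by $u^{p/2}=k^{1-qp/(l-2)-\delta}$. Then $u\to0$, because $p>\kappa_l$. Apply (17) from time $k$. By the Markov inequality and the Borel–Cantelli lemma, for all large $j$,
$$\sum_{k\le i<\tau_u}a_i^p\le k^{\delta/2}u^{p/2}.$$
But $\sum_{k\le i\le2k}a_i^p\ge ck^\delta u^{p/2}$. So $a_i^2>u$ for some $i\in[k,2k]$. Letting $p\downarrow\kappa$ and $\delta\downarrow0$ proves (d).

Combining (3) and (19),
$$\limsup_{k\to\infty}\frac{\log(a_k/|\zeta_k|)}{\log k}=\frac1\kappa-\frac12 .$$
If $\kappa>2$, then $w_k=o(|\zeta_k|)$, and (19) gives (a). If $\kappa<2$, then $|w_k|/|\zeta_k|\to\infty$ along a subsequence, on which $x_k/|x_k|$ approaches $Y$. At late calm times its distance from $Y$ is at least $1/2$. This proves (b). $\square$

## APPENDIX G: PROOF OF THEOREM 2 WITH $0<\kappa<\kappa_l$

Choose $p\in(\max(\kappa,1),\kappa_l)$ and put $\beta=l-1-qp$. The condition $p<\kappa_l$ is equivalent to $\beta+p/2>1$, and in particular $\beta>0$. Since $a\ge|\zeta|^q$, (16) gives
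$$|\zeta|^{q-1}a\le|\zeta|^\beta a^p,\qquad|\zeta'-\zeta|\le C(|\zeta|^\beta a^p+a^2). \tag{20}$$

We need the quadratic term in (16). Expand $\zeta'-\zeta$ in powers of $w$.

- By (16), the constant term is $O(|\zeta|^{l-1})$.
- Testing (16) at $|w|=|\zeta|^q$ shows that the linear coefficient is $O(|\zeta|^{q-1})$.
- At $\zeta=0$ we have $x=(w,0)$, so $\zeta'=-\frac\eta2D^3f_\xi(0)[\,\cdot\,,w,w]\big|_Z+O(|w|^3)$.

Put $b=\langle\omega,\zeta\rangle$ and $e=|\zeta|^{q-1}a+|x|a^2$. By (A3), $b'\le b-\frac\eta2w^\top H_\xi w+Ce$. By (15), $\big||w'|^2-|w|^2\big|\le Cw^\top H_\xi w+Ce$. Therefore
$$b_{k+1}\le b_k-c\,\big||w_{k+1}|^2-|w_k|^2\big|+Ce_k. \tag{21}$$

Fix a small $u_0$. Let $\mathcal C$ be the event that $x_k\to0$ while staying in the coordinate neighborhood with $0<a_k^2\le u_0$. We show that $\mathbb P(\mathcal C)\le1-c$ uniformly in $x_0$.

*Step 1: if $b_0\le0$, then $\mathbb P(\mathcal C)\le1/2$.* Fix a small $\delta>0$. Apply (17) and Markov's inequality at every dyadic $u\le2u_0$. If $u_0$ is small, then with probability at least $1/2$,
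$$\sum_{k<\tau_u}a_k^p\le u^{p/2-\delta}\quad\text{for all such }u .$$
Suppose this event and $\mathcal C$ both occur. With $S=\sup_ka_k^2$, we get $\sum a_k^p\le CS^{p/2-\delta}$ and $\sum a_k^2\le CS^{1-\delta}$.

Put $V=\max(\sup_k|\zeta_k|,S^{1-\delta})$. Since $\zeta_k\to0$, summing (20) gives
$$V\le CV^{\beta+p/2-\delta}+CS^{1-\delta}.$$
The first exponent exceeds $1$ and $V$ is small, so $V\le CS^{1-\delta}$. It follows that $\sup_k|w_k|^2\ge S/4$. For small $\delta$ it also follows that, as $u_0\to0$,
$$\sum_ke_k\le CV^{\beta+p/2-\delta}+CS^{3/2-\delta}=o(S).$$
Since $w_k\to0$ and $b_k\to0$, summing (21) yields $0\le b_0-cS/4+o(S)<0$. This is a contradiction.

*Step 2: if $|\zeta_0|\le C_1a_0^2$ for a fixed $C_1$, then $\mathbb P(\mathcal C)\le1-c$.* For any fixed $B$, iterating Lemma 5 gives a word of bounded length $j$ along which $a_j\ge Ba_0$. Along this word $a_k=O(a_0)$, and (16) gives $|\zeta_k|=O(a_0^2)$. Hence $|w_j|\ge Ba_0/2$ and $\sum_{k<j}e_k=o(a_0^2)$.

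If $B$ is large, (21) gives $b_j<0$. The word is drawn with probability $m^{-j}$, and Step 1 then applies.

*Step 3: the remaining starts.* Let $r=|\zeta_0|>0$ and $u=\sigma r$. Let $\tau$ be the first time that $a_k^2>u$ or $|\zeta_k-\zeta_0|>r/2$. By (17) and (20),
$$\mathbb E\sum_{k<\tau}|\zeta_{k+1}-\zeta_k|\le C(r^\beta u^{p/2}+u)\le r/4,$$
provided the constant $\sigma$ is small. So with probability at least $1/2$, we have $|\zeta_k-\zeta_0|\le r/2$ for all $k\le\tau$. On this event, either $\tau=\infty$ and $\mathcal C$ fails, or $|\zeta_\tau|\le(2/\sigma)a_\tau^2$ and Step 2 applies.

The constants are chosen in the order $\delta$, $\sigma$, $C_1=2/\sigma$, $B$, and finally $u_0$. This proves the uniform bound.

By the Markov property, the conditional probability of $\mathcal C$ given the first $k$ steps is always at most $1-c$. Lévy's zero–one law gives $\mathbb P(\mathcal C)=0$. Applying this from every starting time, $x_k\to0$ almost surely forces $x_k=0$ for some $k$. By (A2), only a null set of starting points can reach $0$ under a finite word. This proves (c). $\square$
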